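# NON-ELIMINABILITY OF QUANTIFIERS IN INTERVAL-QUANTIFIER LINEAR EQUATIONS IN THE SPACE $C[0,1]$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lakeyev and Sharaya eliminated all quantifiers from interval-quantifier linear equations in a class of vector lattices that contains the Dedekind σ-complete ones. We show that no such elimination exists in $C[0,1]$. For one explicit equation the united solution set is not Borel, and with $\kappa\ge2$ blocks of quantifiers the solution set is $\mathbf\Pi^1_{2\kappa-3}$-hard. We also prove upper bounds for bounded operators from a separable Banach lattice into $C(K)$, with $K$ compact metric. In this class, $\kappa+1$ blocks cannot in general be replaced by $\kappa$ blocks, even after a Borel change of the unknown.

## Introduction

When the data of a linear problem are known only between lower and upper bounds, the problem is written as an interval equation $\mathbf Ax=\mathbf b$. Its meaning depends on the quantifiers attached to the data. Quantifier-free descriptions are known for:

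- the united solution set, where all quantifiers are existential (W. Oettli, W. Prager (1964) [1]);
- the AE-solution sets, where the universal quantifiers come first (S. P. Shary (1995), J. Rohn; see [2]);
- arbitrary prefixes, for nonnegative unknowns (A. A. Vatolin (1984)) and for inequalities (I. A. Sharaya (2014)); see [3].

A. V. Lakeyev and I. A. Sharaya (2018) [4] treated equations with an arbitrary prefix in ordered vector spaces $E,F$. Let $\mathbf A'_s,\mathbf A''_s$ be order intervals of operators from $E$ to $F$, and let $\mathbf b'_s,\mathbf b''_s$ be order intervals in $F$.

**Definition 1** [4]. The *solution set with $\kappa$ blocks* consists of all $x\in E$ such that
$$
\forall A'_\kappa\forall b'_\kappa\,\exists A''_\kappa\exists b''_\kappa\ \dots\ \forall A'_1\forall b'_1\,\exists A''_1\exists b''_1\quad \sum_{s=1}^\kappa(A'_s+A''_s)x=\sum_{s=1}^\kappa(b'_s+b''_s), \tag{1}
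$$
where each variable ranges over the interval of the same name.

The space $F$ has *property C* if $0\le x\le y$ implies $x=\tau y$ for some operator $0\le\tau\le I$. The lattice $E$ has *property D* if $x\wedge y=0$ implies $\zeta x=x$ and $\zeta y=0$ for some operator $0\le\zeta\le I$. Dedekind σ-complete vector lattices have both properties.

**Theorem 1** (Lakeyev–Sharaya [4, Theorem 7]). Let $E$ and $F$ be vector lattices with properties D and C, respectively. Let $\check A$ and $\check b$ be the sums of the midpoints of all operator intervals and of all right-hand sides. Then (1) is equivalent to
$$
|\check Ax-\check b|\le r_\kappa(x),\qquad r_l(x)\ge0\quad(1\le l<\kappa), \tag{2}
$$
where $r_l(x)=\sum_{s\le l}\big((\operatorname{rad}\mathbf A''_s-\operatorname{rad}\mathbf A'_s)|x|+\operatorname{rad}\mathbf b''_s-\operatorname{rad}\mathbf b'_s\big)$.

Two further results of [4] concern us. Its Theorem 3 describes (1) by one inclusion and $\kappa-1$ inequalities between widths, provided that the sets $\mathbf Ax$ and all sums of intervals are intervals. Its Proposition 2 shows that in coordinatewise ordered finite-dimensional spaces, any number of blocks can be replaced by one block at the cost of more equations.

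Examples of Lakeyev, mentioned in [4, §3], show that $\mathbf Ax$ need not be an interval. Such examples refute a particular formula. They leave open whether some other quantifier-free description, or at least a bounded number of blocks, suffices in all vector lattices. We show that neither does, already for $E=F=C[0,1]$, where sums of intervals are intervals.

To exclude all descriptions at once we use the projective hierarchy [5, §37]. A subset of a Polish space is $\mathbf\Sigma^1_n$ (respectively $\mathbf\Pi^1_n$) if it is defined from a Borel relation by $n$ alternating quantifiers over Polish spaces, the first being $\exists$ (respectively $\forall$). These classes are closed under Borel preimages and under countable unions and intersections. In the Cantor space $\Omega=\{0,1\}^{\mathbb N}$, neither of $\mathbf\Sigma^1_n,\mathbf\Pi^1_n$ contains the other. A set is *hard* for a class if every subset of $\Omega$ in that class is a continuous preimage of it. It is *complete* if it also belongs to the class.

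Complete sets at low levels are known in other parts of analysis (H. Becker, S. Kahane, A. Louveau (1993) [6]; see also [5, §37]). In Banach lattices, A. Avilés, C. Rosendal, M. A. Taylor and P. Tradacete (2026) [7] studied the complexity of order convergence and obtained $\mathbf\Pi^1_1$-complete sets of sequences. We know of no earlier bounds of this kind for interval equations.

The aim of this work is to prove the bounds in the following table. The upper bounds concern a separable Banach lattice $E$, the space $F=C(K)$ with $K$ compact metric, and intervals whose endpoints are bounded operators. The lower bounds concern the explicit equation (3) below, with $E=F=C[0,1]$.

| Prefix | Every solution set is | The solution set of (3) is |
|---|---|---|
| $\exists$ only, or $\kappa=1$ | $\mathbf\Sigma^1_1$ | $\mathbf\Sigma^1_1$-complete |
| $\kappa=2$ | $\mathbf\Pi^1_2$ | $\mathbf\Pi^1_2$-complete |
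| $\kappa\ge3$ | $\mathbf\Pi^1_{2\kappa-2}$ | $\mathbf\Pi^1_{2\kappa-3}$-hard |

By comparison, (2) defines a closed set in this setting. The table is proved in ordinary set theory (ZFC). Under projective determinacy (PD), its last entry improves to $\mathbf\Pi^1_{2\kappa-2}$-complete.

## 1. A model interval-quantifier equation in $C[0,1]$ and its united solution set

For $j\ge0$ put $\sigma_j(t)=3^{-j}(1+t)/2$. The segments $I_j=\sigma_j([0,1])$ are disjoint and accumulate only at $0$. Consider the equation
$$
x(\sigma_0(t))+\sum_{j\ge1}2^{-j}a_j(t)\,x(\sigma_j(t))=0,\qquad t\in[0,1]. \tag{3}
$$
The unknown is $x\in C[0,1]$, and the uncertain *coefficients* are continuous functions $a_j:[0,1]\to[0,1]$.

For $\kappa\ge1$ and $1\le r\le2\kappa$, let $J_r=\{j\ge1: j\equiv r \pmod{2\kappa}\}$. The *$r$-th move* is the choice of all $a_j$ with $j\in J_r$. Moves are quantified in the order $r=1,\dots,2\kappa$, odd moves by $\forall$ and even moves by $\exists$. Let $\Xi_\kappa$ be the resulting solution set of (3). Let $\Xi_0$ be the united solution set, for which all coefficients form a single existential move. We freely read a prefix as a game between players $\forall$ and $\exists$.

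Put $T_0x=x\circ\sigma_0$ and $T_rx=\sum_{j\in J_r}2^{-j}\,x\circ\sigma_j$.

**Lemma 1.** For $r\ge1$, the interval $[0,T_r]$ consists exactly of the operators $x\mapsto\sum_{j\in J_r}2^{-j}a_j\cdot(x\circ\sigma_j)$ with continuous $a_j:[0,1]\to[0,1]$.

**Proof.** The series converge uniformly, so these operators belong to $[0,T_r]$. Conversely, let $0\le A\le T_r$. For each $t$, the functional $x\mapsto(Ax)(t)$ is a positive measure dominated by $\sum_{j\in J_r}2^{-j}\delta_{\sigma_j(t)}$. Hence it equals $\sum_{j\in J_r}2^{-j}a_j(t)\delta_{\sigma_j(t)}$ with $0\le a_j(t)\le1$. Take $x$ equal to $1$ on $I_j$ and to $0$ on the other segments. Then $a_j=2^jAx$, so $a_j$ is continuous. ∎

Thus $\Xi_\kappa$ is a solution set in the sense of Definition 1. All right-hand sides are zero. From the outermost quantifier inwards, the operator intervals are
$$[0,T_1],\ \dots,\ [0,T_{2\kappa-1}],\ [T_0,T_0+T_{2\kappa}].$$
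In the same way, $\Xi_0$ is the united solution set of a single equation $\mathbf Ax=0$.

**Definition 2.** Let $\xi$ range over a compact metric space. A *system of tests* is a sequence of inequalities
$$
L_l(p_l)\ge0,\qquad\text{where } L_l(t)=\sum_j c_{lj}a_j(t)+d_l(\xi).
$$
We require that each sum is finite, each $d_l$ is continuous, and all points $p_l$ lie in one closed nowhere dense set $K_0\subset[0,1]$. We also require that infinitely many coefficients of the last move occur in no test.

**Lemma 2.** For every $\kappa\ge0$ and every system of tests, there is a continuous map $\xi\mapsto x_\xi\in C[0,1]$ with the following property: $x_\xi\in\Xi_\kappa$ if and only if, with the same order of moves, $\exists$ can force all tests to hold.

**Proof.** Rescale so that $\sum_j|c_{lj}|+\max|d_l|\le1$. Assign to each test its own two unused coefficients $f_l,g_l$ of the last move.

Choose open sets $G_l,H_l$, all pairwise disjoint, with $\overline{G_l}\cap\overline{H_l}=\{p_l\}$. To do this, take each of them to be the union of a sequence of intervals converging to $p_l$. Choose these intervals one at a time, with closures disjoint from $K_0$ and from the finitely many closures already chosen.

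Consider the conditions
$$
L_l+2f_l-1=0\ \text{ on }G_l,\qquad g_l+2f_l-1=0\ \text{ on }H_l. \tag{4}
$$
By continuity they imply $L_l(p_l)=g_l(p_l)\ge0$. Conversely, suppose $L_l(p_l)\ge0$. Take $g_l\equiv L_l(p_l)$. Put $f_l=(1-L_l)/2$ on $\overline{G_l}$ and $f_l=(1-g_l)/2$ on $\overline{H_l}$, and extend $f_l$ by Tietze's theorem. So the tests hold exactly when the $f_l,g_l$ can be chosen to satisfy (4).

List all conditions (4) as
$$e_{i0}(\xi)+\sum_{j=1}^{n_i}e_{ij}a_j=0\ \text{ on }W_i\qquad(i\ge1).$$
Here $|e_{ij}|\le2$ and the $W_i$ are disjoint open sets. Put $e_{ij}=0$ for $j>n_i$. Choose continuous functions $0\le w_i\le2^{-i}4^{-n_i}$ that are positive exactly on $W_i$, and define
$$
x_\xi(\sigma_j(t))=2^j\sum_i e_{ij}w_i(t)\qquad(j\ge0).
$$
Then $|x_\xi|\le2^{1-j}$ on $I_j$. Interpolate linearly between the segments and put $x_\xi(0)=0$. This gives an element of $C[0,1]$ that depends continuously on $\xi$.

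For $x=x_\xi$, the left side of (3) equals $\sum_iw_i\cdot(e_{i0}+\sum_{j\ge1}e_{ij}a_j)$. Hence (3) is equivalent to the conditions (4). ∎

**Theorem 2.** The sets $\Xi_0$ and $\Xi_1$ are $\mathbf\Sigma^1_1$-hard. In particular, they are not Borel.

**Proof.** In the compact space of trees $\mathcal T$ on $\mathbb N$, the trees with an infinite branch form a $\mathbf\Sigma^1_1$-complete set [5, 27.1].

Identify the ternary Cantor set $K_0$ with $(\mathbb N\cup\{\infty\})^{\mathbb N}$. For a finite sequence $s$ put $p_s=(s,\infty,\infty,\dots)$, so that $p_{(s,m)}\to p_s$ as $m\to\infty$. Let $\chi_s(\mathcal T)=1$ if $s$ dominates coordinatewise some member of $\mathcal T$ of the same length, and let $\chi_s(\mathcal T)=0$ otherwise. Each $\chi_s$ is continuous.

Take coefficients $v_0,v_1,\dots$ of the last move, leaving infinitely many unused. Impose the tests
$$
v_0(p_\emptyset)\ge1,\qquad v_{n+1}(p_s)\ge v_n(p_s),\qquad v_n(p_s)\le\chi_s(\mathcal T)\qquad(|s|=n).
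$$

Suppose that $\beta$ is a branch of $\mathcal T$. Let $v_n$ extend the indicator of the clopen set $\{p\in K_0:p_i\ge\beta_i\text{ for }1\le i\le n\}$. Then all tests hold.

Conversely, suppose the tests hold. If $|s|=n$ and $v_n(p_s)>0$, then $v_{n+1}(p_s)>0$, and so $v_{n+1}(p_{(s,m)})>0$ for large $m$. Starting from $s=\emptyset$, we obtain an infinite sequence all of whose initial segments $s$ satisfy $\chi_s(\mathcal T)=1$. The members of $\mathcal T$ dominated by these segments form an infinite, finitely branching tree. By König's lemma it has a branch.

Lemma 2 now gives the reduction. ∎

## 2. Description of projective sets by formulas linear in the existential variables

In a linear equation, $\exists$ can always average his moves. We therefore cannot require him to choose a point of $\Omega$, only a probability measure on $\Omega$. This section shows that every projective set can still be defined under this restriction.

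Write $P(X)$ for the space of Borel probability measures on $X$. We use *point variables*, ranging over nonempty Polish spaces, and *measure variables*, ranging over the spaces $P(\Omega^d)$.

**Definition 3.** A *linear condition* is a countable conjunction of equations
$$
\sum_{i=1}^k\int g_i(\gamma,w)\,d\mu_i(w)=0, \tag{5}
$$
where $\gamma$ is a tuple of point variables, the $\mu_i$ are measure variables, and the $g_i$ are bounded Borel functions. A *convex formula of rank $n$* has the form
$$
\forall\gamma_1\exists\nu_1\dots\forall\gamma_n\exists\nu_n\ \Phi .
$$
Here the $\gamma_i$ are finite tuples of point variables, the $\nu_i$ are finite tuples of measure variables, and $\Phi$ is a linear condition. Finitely many free variables of either kind are allowed.

The conjunction of two formulas of rank at most $n$ is equivalent to a formula of rank $n$: rename the bound variables and merge the prefixes. Equality of two measures is a linear condition, since it can be checked on the countably many clopen sets. The same holds for statements such as "$\lambda$ has marginal $\nu$".

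**Definition 4.** An *atom test* is a convex formula $\mathrm{At}(\nu)$, with the single free variable $\nu\in P(\Omega)$, that is true for every Dirac measure and false for every atomless measure.

We do not need to know whether atom tests exist. The next two lemmas cover the two possibilities.

**Lemma 3.** Suppose there is an atom test of rank $n$. Let $S(\xi,\alpha)$ be a convex formula of rank $n$ whose free variables are the point variables $\xi\in\Omega^d$ and $\alpha\in\Omega$. Then $\exists\alpha\,S(\xi,\alpha)$ is equivalent to $\exists\nu\,\Psi(\xi,\nu)$, where $\nu\in P(\Omega)$ is a measure variable and $\Psi$ is convex of rank $n$.

**Proof.** Form $\widehat S(\xi,\nu)$ from $S$ as follows. Replace every measure variable $\mu\in P(X)$ by $\hat\mu\in P(\Omega\times X)$, and require the first marginal of $\hat\mu$ to be $\nu$. Replace every equation (5) by the equations
$$
\sum_i\int 1_D(\alpha)\,g_i(\gamma,\alpha,w)\,d\hat\mu_i(\alpha,w)=0,\qquad D\subseteq\Omega\text{ clopen}, \tag{6}
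$$
where $\gamma$ now lists the point variables other than $\alpha$. Put $\Psi=\widehat S\wedge\mathrm{At}$.

If $S(\xi,\alpha)$ holds, the moves $\hat\mu=\delta_\alpha\otimes\mu$ prove $\Psi(\xi,\delta_\alpha)$.

Conversely, suppose $\Psi(\xi,\nu)$ holds. Then $\nu$ has an atom $\alpha$. The left side of (6) is a signed measure in $D$, so (6) extends to all Borel sets, including $D=\{\alpha\}$. Therefore the moves $\mu=\hat\mu(\{\alpha\}\times\cdot)/\nu(\{\alpha\})$ prove $S(\xi,\alpha)$. ∎

A *projective formula* $\theta(w)$, with $w\in\Omega^d$, is a Borel relation preceded by finitely many quantifiers over $\Omega$. Its negation $\neg\theta$ is formed by exchanging $\forall$ and $\exists$ and complementing the relation. For $\nu\in P(\Omega^d)$, define $\nu\models\theta$ recursively:

- for a Borel relation $R$, it means $\nu(R)=1$;
- $\nu\models\exists\alpha\,\theta'$ means that some $\lambda\in P(\Omega^{d+1})$ with marginal $\nu$ satisfies $\lambda\models\theta'$;
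- $\nu\models\forall\alpha\,\theta'$ means that every such $\lambda$ does.

The idea of letting quantifiers range over random variables is familiar from D. Scott's Boolean-valued model (1967) [8]. We need two properties of this relation.

**(a)** The relations $\nu\models\theta$ and $\nu\models\neg\theta$ never hold together. This is immediate by induction.

**(b)** If $\theta$ has $m$ universal quantifiers, then $\nu\models\theta$ is equivalent to $\exists\lambda_0\,\Psi$, where $\lambda_0$ is a tuple of measure variables and $\Psi$ is convex of rank $m$.

In the induction for (b), only the universal step needs an argument. By measurable disintegration [9, Proposition 7.27], there are measures $q_\gamma(w,\cdot)\in P(\Omega)$, jointly Borel in $\gamma\in P(\Omega^{d+1})$ and $w\in\Omega^d$, such that $\gamma=\nu\otimes q_\gamma$ whenever $\gamma$ has marginal $\nu$. Hence
$$
\nu\models\forall\alpha\,\theta'\iff\forall\gamma\,\exists\lambda\ (\lambda=\nu\otimes q_\gamma\ \wedge\ \lambda\models\theta').
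$$
Here $\gamma$ is treated as a point variable, so $\lambda=\nu\otimes q_\gamma$ is a linear condition. This proves (b).

Call $\theta$ *regular* if $\nu\models\theta$ whenever $\theta$ is true at every point of some Borel set of $\nu$-measure one. The definitions give at once:

**(c)** Borel relations are regular. If $\theta'$ is regular, then $\forall\alpha\,\theta'$ is regular, and $\delta_w\models\exists\alpha\,\theta'$ for every $w$ at which $\exists\alpha\,\theta'$ is true.

**Lemma 4.** Let $n\ge1$, and suppose there is no atom test of rank $n$. Then every projective formula with at most $n-1$ universal quantifiers is regular.

**Proof.** Take a counterexample $\theta$ with the fewest quantifiers. By (c), $\theta=\exists\alpha\,\theta'$ with $\theta'$ regular. There are a Borel set $N$ on which $\theta$ is true and a measure $\nu_0$ with $\nu_0(N)=1$ and $\nu_0\not\models\theta$. By (c) again, $\delta_w\models\theta$ for all $w\in N$.

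Choose a Borel map $f:[0,1]\to N$ carrying Lebesgue measure to $\nu_0$. Order $\Omega$ lexicographically, and for $\gamma\in P(\Omega)$ put
$$h_\gamma(\alpha)=f\big(\gamma(\{\alpha':\alpha'\le\alpha\})\big).$$
This map is jointly Borel in $(\gamma,\alpha)$. By (b), with $\gamma$ as a point variable, the statement
$$
\forall\gamma\,\exists\lambda\ \big(\lambda=(h_\gamma)_*\nu\ \wedge\ \lambda\models\theta\big)
$$
is equivalent to a convex formula of rank $n$.

This formula is true for Dirac measures $\nu$, because $h_\gamma$ takes values in $N$. If $\nu$ is atomless, its distribution function carries it to Lebesgue measure. Then $(h_\nu)_*\nu=\nu_0$, and the choice $\gamma=\nu$ refutes the formula. We have constructed an atom test of rank $n$, a contradiction. ∎

**Theorem 3.** For every $n\ge1$, each $\mathbf\Pi^1_{2n-1}$ subset of $\Omega^d$ is defined by a convex formula of rank $n$ with a free point variable $\xi\in\Omega^d$. If $n=1$, or if PD holds, the same is true of each $\mathbf\Pi^1_{2n}$ subset.

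**Proof.** For Borel $R$,
$$\forall\beta\,\exists\alpha\ R(\xi,\beta,\alpha)\iff\forall\beta\,\exists\nu\ \int(1-1_R(\xi,\beta,\alpha))\,d\nu(\alpha)=0.$$
This settles $n=1$.

For the step from $n$ to $n+1$, write the given $\mathbf\Pi^1_{2n+1}$ set as $\{\xi:\forall\beta\,\psi(\xi,\beta)\}$. Here $\psi=\exists\alpha\,\theta$, and $\theta$ has the prefix $\forall\exists\dots\forall$ of length $2n-1$.

If there is an atom test of rank $n$, apply the induction hypothesis to $\theta$ and then Lemma 3. Prefixing $\forall\beta$ gives a formula of rank $n+1$.

Suppose there is no such test. The formula $\neg\theta$ has $n-1$ universal quantifiers, and so does $\theta$ with its first quantifier removed. By Lemma 4 and (c), both $\theta$ and $\neg\psi=\forall\alpha\,\neg\theta$ are regular. If $\psi(w)$ is true, then $\delta_w\models\psi$ by (c). If it is false, then $\delta_w\models\neg\psi$, and so $\delta_w\not\models\psi$ by (a). The given set is therefore defined by
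$$
\forall\beta\,\exists\nu\ \big(\nu=\delta_{(\xi,\beta)}\ \wedge\ \nu\models\psi\big). \tag{7}
$$
Since $\psi$ has $n$ universal quantifiers, (b) makes this a formula of rank $n+1$. The induction is complete.

Finally, assume PD. Then projective relations have projective uniformizations, and projective sets are universally measurable [5, §§38–39]. So if $\exists\alpha\,\theta'$ is true on a Borel set of full $\nu$-measure, a witness $\alpha$ can be chosen by a Borel function on a smaller Borel set of full measure. Transporting $\nu$ to the graph of this function shows that $\exists$ preserves regularity.

Hence all projective formulas are regular, and by (a), formula (7) is equivalent to $\forall\beta\,\psi$ for every $\psi$. For a $\mathbf\Pi^1_{2n}$ set, $\psi$ has $n-1$ universal quantifiers, so (7) has rank $n$. ∎

## 3. A lower bound for the solution set of the model equation with several blocks

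Tests at a single point impose only closed conditions on the values of the coefficients there. One additional block lets us require that a sequence of values converges.

**Lemma 5.** Let $y_m,u_m$ $(m\ge1)$ and $\tau$ denote continuous functions $[0,1]\to[0,1]$. Consider the tests
$$
|\tau(p)-y_m(p)|\le u_1(p)+\dots+u_{m-1}(p)+1-u_m(p),\qquad m\ge1,\quad p\in\{1,\tfrac12,\tfrac13,\dots\}. \tag{8}
$$

1) If the $y_m$ are constants tending to $0$, then for every $(u_m)$ some $\tau$ satisfies (8).

2) If for every $(u_m)$ some $\tau$ satisfies (8), then the sequence $(y_m(0))$ converges.

**Proof.** 1) Put $\pi_m=(1-u_1)\cdots(1-u_{m-1})u_m$, so that $\sum_m\pi_m\le1$. Since $y_m\to0$, the series $\tau=\sum_my_m\pi_m$ converges uniformly. We have $y_m\pi_m\le\tau\le y_m\pi_m+1-\pi_m$, and therefore
$$|\tau-y_m|\le1-\pi_m\le u_1+\dots+u_{m-1}+1-u_m.$$

2) Choose distinct points $t_m\in\{1,\frac12,\dots\}$ with $|y_m(t_m)-y_m(0)|<1/m$. Then $t_m\to0$. Choose $u_m$ equal to $1$ at $t_m$ and to $0$ at every other $t_i$. Now (8) gives $y_m(t_m)=\tau(t_m)$, so $y_m(0)\to\tau(0)$. ∎

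**Lemma 6.** If $A\subseteq\Omega$ is defined by a convex formula of rank $n\ge1$, then $A$ is a continuous preimage of $\Xi_{n+1}$.

**Proof.** Let the formula be $\forall\gamma_1\exists\nu_1\dots\forall\gamma_n\exists\nu_n\,\Phi$, with free variable $\xi$. Every nonempty Polish space is a Borel image of $\Omega$, so we may assume that each $\gamma_i$ ranges over $\Omega$.

Regard $\Omega$ as the set of vertices of the cube $Q=[0,1]^{\mathbb N}$. By listing the measures of clopen sets, identify the range of $\nu_i$ with a compact convex set $P_i\subseteq Q$. Put
$$
Z=Q\times(Q\times P_1)\times\dots\times(Q\times P_n).
$$
Let $D$ be the set of points $(\xi,\gamma_1,\nu_1,\dots,\gamma_n,\nu_n)\in Z$ at which either one of $\xi,\gamma_1,\dots,\gamma_n$ is not a vertex, or $\Phi$ holds.

The set $D$ is Borel, so it is the projection of a $G_\delta$ set $H\subseteq Y=Z\times\Omega$ [5, 14.3]. Write $Y\setminus H=\bigcup_{i\ge1}F_i$ with $F_i$ closed, and put
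$$h_m=\sum_i2^{-i}\max\{0,\,1-m\operatorname{dist}(\cdot,F_i)\}.$$
These functions are continuous and decrease to $\sum_i2^{-i}1_{F_i}$. Hence, for $\rho\in P(Y)$,
$$
\rho(H)=1\iff\int h_m\,d\rho\to0. \tag{9}
$$
Identify $P(Y)$ affinely with a compact convex subset of $Q$.

Now consider (3) with $\kappa=n+1$, and name its coefficients as follows.

- For $i\le n$, the $i$-th move of $\forall$ is a continuous map $\gamma_i:[0,1]\to Q$, and the $i$-th move of $\exists$ contains a continuous map $\nu_i:[0,1]\to Q$.
- The $n$-th move of $\exists$ also contains maps $\eta,\rho:[0,1]\to Q$ and functions $y_m$.
- In the last block, $\forall$ chooses the $u_m$ and $\exists$ chooses $\tau$.

Impose the tests (8) and the following conditions on values at the point $0$:

(i) $\eta(0)=\xi$;

(ii) $z=(\eta,\gamma_1,\nu_1,\dots,\gamma_n,\nu_n)(0)$ lies in $Z$, $\rho(0)$ lies in $P(Y)$, and $z$ is the barycentre of the $Z$-marginal of $\rho(0)$;

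(iii) $y_{2m-1}(0)=0$ and $y_{2m}(0)=\int h_m\,d\rho(0)$ for all $m$.

Conditions (ii) and (iii) define a compact convex subset of a countable product of segments, independent of $\xi$. Such a set is an intersection of countably many half-spaces, each involving finitely many coordinates. So we have a system of tests with $K_0=\{0,1,\frac12,\dots\}$. By Lemma 2, it suffices to show that $\exists$ can force these tests exactly when $\xi\in A$.

*Suppose $\xi\in A$.* In his first $n$ moves, $\exists$ plays constant functions. As long as the values $\gamma_i(0)$ are vertices, he follows a winning strategy for the convex formula. After a non-vertex he plays arbitrary points of the $P_i$. With $\eta\equiv\xi$ he obtains $z\in D$, so $(z,c)\in H$ for some $c$. He takes $\rho\equiv\delta_{(z,c)}$ and defines the constants $y_m$ by (iii). They tend to $0$ by (9), and Lemma 5 supplies his last move.

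*Suppose $\exists$ can force the tests.* Let $\forall$ play constant vertices $\gamma_1,\dots,\gamma_n$. We show that the values $\nu_i(0)$ of the replies satisfy $\Phi$. They then form a winning strategy for the convex formula.

After $2n$ moves, conditions (i)–(iii) hold, and $(y_m(0))$ converges by Lemma 5. Its limit is $0$ by (iii). By (9), the $Z$-marginal $\bar\rho$ of $\rho(0)$ is concentrated on $D$.

The coordinates of $\xi,\gamma_1,\dots,\gamma_n$ in the barycentre $z$ are all $0$ or $1$. Thus $\bar\rho$-almost every point has the same $\xi,\gamma_1,\dots,\gamma_n$ as $z$. Since it lies in $D$, it satisfies $\Phi$.

Each measure in $z$ is the $\bar\rho$-average of the corresponding measures. This holds on clopen sets by (ii), and hence for all bounded Borel integrands. Averaging the equations (5) shows that $z$ satisfies $\Phi$. Hence $\xi\in A$. ∎

Theorem 3 and Lemma 6 with $n=\kappa-1$ give the main lower bound.

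**Theorem 4.** For every $\kappa\ge2$, the set $\Xi_\kappa$ is $\mathbf\Pi^1_{2\kappa-3}$-hard. If $\kappa=2$, or if PD holds, it is $\mathbf\Pi^1_{2\kappa-2}$-hard.

## 4. Elimination of one universal quantifier and strictness of the hierarchy of solution sets

Counting the quantifiers in (1) gives the upper bound $\mathbf\Pi^1_{2\kappa}$, which is too weak to separate consecutive values of $\kappa$. We now show that the innermost universal quantifier can be removed.

We use E. Michael's theorem (1956) [10]: a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through any given point of its graph. We also use the fact that closed convex hulls preserve lower semicontinuity [10, §2]. Finding selections through lower semicontinuous submaps is a known device (A. L. Brown (1989) [11]). Here it has to be done for all moves of $\forall$ at once.

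Let $K$ be compact metric, and let $X$ be a compact convex subset of a Banach space. Let $U$ be a lower semicontinuous map from $K$ to the nonempty convex subsets of $X$, with closed graph $\mathcal U$. Let $\Lambda\subseteq K\times X\times X$ be closed, with convex sections $\Lambda(k,u)$. Selections are always continuous. An *answer* to a selection $\varphi$ of $U$ is a continuous map $\psi:K\to X$ with $\psi(k)\in\Lambda(k,\varphi(k))$ for all $k$.

Fix countable bases of $K$ and $X$. A *box* is a product $B=O\times M\times N\subseteq K\times X\times X$ of basic open sets. It *covers* $(k,u)$ if $(k,u)\in O\times M$. Diameters refer to the maximum metric.

**Definition 5.** A *certificate* is a set $\mathcal B$ of boxes, each meeting $\Lambda$, together with points $p_B\in K$ for $B\in\mathcal B$, such that for every $m\ge1$:

1) every point of $\mathcal U$ is covered by a box in $\mathcal B$ of diameter less than $1/m$;

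2) if $B=O\times M\times N\in\mathcal B$ covers $(k,u)\in\mathcal U$ and $k\ne p_B$, then $(k,u)$ is covered by a box $O'\times M'\times N'\in\mathcal B$ of diameter less than $1/m$ with $N'\cap N\ne\emptyset$.

**Lemma 7.** Every selection of $U$ has an answer if and only if a certificate exists.

**Proof.** *Suppose a certificate exists,* and let $\varphi$ be a selection. Let $\Gamma(k)$ be the set of $v\in X$ such that every neighbourhood of $(k,\varphi(k),v)$ contains a box of $\mathcal B$ covering $(k,\varphi(k))$. This set is nonempty by 1) and compactness. It lies in $\Lambda(k,\varphi(k))$ because $\Lambda$ is closed.

Given $v\in\Gamma(k)$, take such a box $B=O\times M\times N$ with $\overline N$ inside a prescribed neighbourhood of $v$. For $k'\ne k$ close enough to $k$, the box covers $(k',\varphi(k'))$ and $k'\ne p_B$. By 2) and compactness, $\Gamma(k')$ meets $\overline N$. Thus $\Gamma$ is lower semicontinuous. Any selection of its closed convex hull is an answer.

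*Suppose every selection has an answer.* For open $N\subseteq X$, call $(k,u)\in\mathcal U$ *$N$-good* if every selection with $\varphi(k)=u$ has an answer with $\psi(k)\in N$. Let $\mathcal B$ consist of the boxes $B=O\times M\times N$ that meet $\Lambda$ and for which there is a point $p_B$ such that every $(k,u)\in\mathcal U$ covered by $B$ with $k\ne p_B$ is $N$-good.

Every point of $\mathcal U$ is $X$-good. So both 1) and 2) follow from this claim: *for each $m$, an $N$-good point $(k,u)$ is covered by a box in $\mathcal B$ of diameter less than $1/m$ whose third factor meets $N$.*

To prove the claim, cover the nonempty compact set $\Lambda(k,u)\cap\overline N$ by basic sets $N_1,\dots,N_r$ that meet it and have diameter less than $1/m$. Each $N_s$ meets $N$.

Suppose the claim fails. Trying $p_B=k$, we see that for each $s$ there are points $(k',u')\in\mathcal U$ arbitrarily near $(k,u)$, with $k'\ne k$, that are not $N_s$-good. Hence there are:

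- points $(k_i,u_i)\to(k,u)$, $i\ge1$, with the $k_i$ distinct and different from $k$;
- indices $s(i)$ taking each of the values $1,\dots,r$ infinitely often;
- selections $\varphi_i$ with $\varphi_i(k_i)=u_i$, such that no answer to $\varphi_i$ takes a value in $N_{s(i)}$ at $k_i$.

Choose a selection $\varphi_0$ with $\varphi_0(k)=u$. Choose disjoint balls around the $k_i$, missing $k$ and with radii tending to $0$, such that $\|\varphi_i-u_i\|<1/i$ on the $i$-th ball. Let $\omega_i:K\to[0,1]$ be continuous, supported in the $i$-th ball and equal to $1$ near $k_i$. The series
$$
\varphi=\varphi_0+\sum_i\omega_i(\varphi_i-\varphi_0)
$$
converges uniformly and defines a selection with $\varphi(k)=u$.

This selection has an answer $\psi$ with $\psi(k)\in N$. Then $\psi(k)\in N_s$ for some $s$, so $\psi(k_i)\in N_s$ for some large $i$ with $s(i)=s$. Let $\psi_i$ be any answer to $\varphi_i$. Take a continuous $\omega:K\to[0,1]$ with $\omega(k_i)=1$, supported where $\varphi=\varphi_i$. Then $\omega\psi+(1-\omega)\psi_i$ is an answer to $\varphi_i$ whose value at $k_i$ lies in $N_{s(i)}$. This contradiction proves the claim. ∎

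**Theorem 5.** Let $E$ be a separable Banach lattice, let $F=C(K)$ with $K$ compact metric, and let the endpoints of the operator intervals be bounded. Then the solution set (1) is $\mathbf\Sigma^1_1$ for $\kappa=1$ and $\mathbf\Pi^1_{2\kappa-2}$ for $\kappa\ge2$.

**Proof.** We first show that the set
$$
R=\{(x,y)\in E\times F:\ \forall A'_1\forall b'_1\,\exists A''_1\exists b''_1\quad(A'_1+A''_1)x-b'_1-b''_1=y\}
$$
is $\mathbf\Sigma^1_1$.

Let $X$ be a sufficiently large ball of $E^*\times\mathbb R$ with the weak\* topology. It is affinely homeomorphic to a compact convex subset of $\ell_2$. For $\mathbf A'_1=[\underline A,\overline A]$ and $\mathbf b'_1=[\underline b,\overline b]$, put
$$
U(k)=[\underline A^*\delta_k,\overline A^*\delta_k]\times[\underline b(k),\overline b(k)].
$$
The formula $\varphi(k)=(A^*\delta_k,b(k))$ identifies $\mathbf A'_1\times\mathbf b'_1$ with the selections of $U$.

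For a positive functional $f$ one has $\max_{0\le g\le f}g(e)=f(e^+)$ [12, Chapter 1]. So the support function of $U(k)$ at $(e,c)\in E\times\mathbb R$ is
$$(\overline Ae^+-\underline Ae^-+c^+\overline b-c^-\underline b)(k),$$
which is continuous in $k$. If $k_i\to k$, every Hausdorff limit point of the sets $U(k_i)$ is therefore a compact convex set with the same support function as $U(k)$, and so equals $U(k)$. Thus $U$ is lower semicontinuous and has closed graph.

Define $V$ in the same way from $\mathbf A''_1$ and $\mathbf b''_1$, and put
$$
\Lambda_{x,y}=\{(k,u,v):\ v\in V(k),\ \langle u+v,(x,-1)\rangle=y(k)\}.
$$
By Lemma 7, $(x,y)\in R$ if and only if $\Lambda_{x,y}$ has a certificate.

Candidates for a certificate range over the Polish space $\Omega\times K^{\mathbb N}$. The statement that a given box meets $\Lambda_{x,y}$ is $\mathbf\Sigma^1_1$ in $(x,y)$. Condition 1) of Definition 5 is Borel because $\mathcal U$ is compact. Condition 2) says that, for all $B\in\mathcal B$ and all $m,l$, finitely many admissible boxes cover the compact set
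$$
\{(k,u)\in\mathcal U:\ \operatorname{dist}((k,u),(O\times M)^c)\ge1/l,\ \operatorname{dist}(k,p_B)\ge1/l\}.
$$
For a fixed finite family of boxes, this is an open condition on $p_B$. So 2) is also Borel, and $R$ is $\mathbf\Sigma^1_1$.

For $\kappa=1$, take $y=0$. For $\kappa\ge2$, substitute
$$y=\sum_{s\ge2}\big(b'_s+b''_s-(A'_s+A''_s)x\big).$$
The operator intervals are bounded and closed in the strong operator topology, hence Polish, and this substitution is continuous. There remain $\kappa-1$ blocks. Their last existential quantifier merges with that of $R$, which gives $\mathbf\Pi^1_{2\kappa-2}$. ∎

**Theorem 6.** Let $\kappa\ge1$. The set $\Xi_{\kappa+1}\subseteq C[0,1]$ is not a Borel preimage of any solution set with at most $\kappa$ blocks that satisfies the assumptions of Theorem 5.

**Proof.** For $\kappa=1$ such a preimage is $\mathbf\Sigma^1_1$, whereas $\Xi_2$ is $\mathbf\Pi^1_2$-hard. For $\kappa\ge2$ it is $\mathbf\Pi^1_{2\kappa-2}$, whereas $\Xi_{\kappa+1}$ is $\mathbf\Pi^1_{2\kappa-1}$-hard. ∎

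**Remark 1.** Finite systems of equations are included, since $C(K)^m=C(K\times\{1,\dots,m\})$. So adding equations, as in [4, Proposition 2], cannot save even one block.

**Remark 2.** Equalities and inequalities between expressions built from $x$ by bounded operators, lattice operations and norms define Borel sets. So do their countable Boolean combinations. By Theorem 2, no formula of this kind describes $\Xi_0$. In particular, no modification of (2) of this kind does.

**Remark 3.** Descriptions in interval arithmetic also use inclusions between finite sums of sets $\pm\mathbf Ax$ and $\pm\mathbf b$. Such an inclusion hides one block of quantifiers, and it always describes the case $\kappa=1$ [4, Remark 2]. Under the assumptions of Theorem 5 it defines a $\mathbf\Pi^1_2$ set. Any countable Boolean combination of such inclusions and Borel conditions is therefore $\mathbf\Sigma^1_3$. By Theorem 4, none describes $\Xi_\kappa$ for $\kappa\ge3$.

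## Conclusion

The quantifier elimination of [4] does not extend to all vector lattices, even with different formulas. For equation (3) in $C[0,1]$, the united solution set has no Borel description (Theorem 2). As blocks are added, the solution sets exceed every fixed level of the projective hierarchy (Theorem 4).

For bounded operators from a separable Banach lattice into $C(K)$, with $K$ compact metric, the innermost universal quantifier can be removed from the projective definition of the solution set (Theorem 5). Nevertheless, each additional block defines new sets (Theorem 6).

The exact projective level is determined for $\kappa\le2$, and for all $\kappa$ under PD. For $\kappa\ge3$, the bounds proved in ZFC differ by one level, and we do not know whether this gap can be closed in ZFC.
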